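# Inertia Selects Exact Solutions: Limit Points of iPiano under a Rank Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which points can be limits of the inertial forward–backward method iPiano when the constraint is a bound on the rank. For almost every initial pair, a limit must satisfy an explicit inequality between its singular values, those of the gradient, and the inertial parameter. The inequality is sharp. As the inertial parameter tends to one, it excludes every point with non-zero gradient, including strict local minimizers, whereas regular exact solutions remain attracting. Consequently, inertial alternating projections with increasing inertia almost surely have no infeasible limit, for an arbitrary closed second set. In matrix sensing, a constant inertial parameter removes all spurious limits for any restricted isometry constant below one. The proof is a global volume estimate. We also give feasibility problems on which alternating projections fail from a whole half-space, while the inertial method finds the solution from almost every initial pair.

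**AMS (2010):** 90C26, 90C30, 65K05.

## 1 Introduction

A descent method is attracted by good and bad local minima alike. In a feasibility problem this is a drawback, since a local minimizer with non-zero residual is not a solution. Inertia is often credited with carrying the iterates past such points, as in the experiments of [17]. However, Ochs [16] proved that local minima also attract iPiano, under the Kurdyka–Łojasiewicz property, a growth condition, and the usual restrictions on the parameters.

The numerical example in [16] is a low-rank feasibility problem. If $P$ is the projection onto the $p\times q$ matrices of rank at most $r$, iPiano reads
$$X^{k+1}\in P\big(X^k-\alpha\nabla f(X^k)+\beta_k(X^k-X^{k-1})\big).\tag{1}$$
For $f=\frac12\operatorname{dist}(\cdot,\mathcal S)^2$ and $\alpha=1$, this is the inertial alternating projection method
$$X^{k+1}\in P\big(\operatorname{proj}_{\mathcal S}(X^k)+\beta_k(X^k-X^{k-1})\big).\tag{2}$$
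For a non-convex constraint and an $L$-Lipschitz gradient, the theory in [16] requires $\alpha L<1-2\beta$. The experiments also include (2) with $\beta=0.75$ as a heuristic. This suggests a question: *outside the descent regime, which local minima still attract the method?* We show that inertia sorts them by the size of the gradient.

The local behavior near solutions is well studied. We refer to [14] for alternating projections, to [15] for the linearization of inertial methods along a manifold, and to [20] for the Heavy-ball method in matrix completion. Theorems on almost sure avoidance [13, 18, 5] exclude strict saddle points and leave all local minimizers as possible limits. Large step sizes can exclude minimizers [1], but according to their curvature, whether or not they are solutions.

Spurious minimizers of low-rank problems are therefore usually handled by assumptions under which they do not exist. In positive semi-definite matrix sensing, the sharp condition on the restricted isometry constant is $\delta<1/2$ [21]; see [12, 22] for the asymmetric problem. The fixed points of (1) do not depend on the inertia and are described in [8]. Closest in spirit to our result is the analysis of Douglas–Rachford splitting for phase retrieval by Fannjiang and Zhang [6]. They show that, for suitable step sizes, the linearization at a smooth fixed point is non-expansive only if that point is a solution. We know of no such selection principle for inertial methods.

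We use two known ideas. The first is the curvature formula for the fixed-rank manifold [7], whose principal curvatures occur in pairs of opposite sign; in particular, the manifold is minimal [3, 10]. The second is that an expanding volume yields conclusions about almost all trajectories, as in Rantzer's density criterion [19].

**Contribution.** Let $n=r(p+q-r)$ and $\beta_k\to\beta\in(0,1]$. For almost every initial pair, a limit $\bar X$ of (1) either has $\nabla f(\bar X)=0$, or has rank $r$ and satisfies
$$\prod_{i=1}^r\prod_{j}\Big(1-\frac{\alpha^2\sigma_j(\nabla f(\bar X))^2}{\sigma_i(\bar X)^2}\Big)\ \ge\ \beta^{\,n}\tag{3}$$
(Theorem 4). The fixed point equation alone only says that the factors are non-negative. The result covers non-isolated limits and limits at which the projection is multi-valued. It is complemented as follows.

- Regular solutions remain attracting, even for $\beta_k\to1$ (Theorem 6).
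- Whenever (3) holds strictly for a prescribed point and normal gradient, that point is an attracting spurious minimizer of a consistent least squares problem (Theorem 7).
- Spurious limits disappear for arbitrary closed $\mathcal S$ if $\beta_k\to1$, and for every $\delta<1$ with an explicit constant $\beta<1$ (Corollaries 8 and 9).
- On a family of affine problems with a spurious strict local minimizer, (2) converges to the solution from almost every initial pair (Theorem 10).

Theorem 4 restricts the possible limits. It does not assert that the iterates converge. It also needs a generic initial velocity, which may be arbitrarily small; the choice $X^{-1}=X^0$ is not covered.

**Outline.** Section 2 collects the geometry of the rank constraint. Section 3 proves the volume estimate for an abstract two-step method and deduces (3). Section 4 treats attraction and sharpness. Section 5 applies the results to feasibility problems.

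## 2 Preliminaries

The space $\mathbb R^{p\times q}$ carries the Frobenius norm $|\cdot|$. We write $\|\cdot\|$ for operator norms and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. Fix $1\le r<m:=\min(p,q)$. Let $\mathcal R$ be the set of matrices of rank at most $r$, and $\mathcal M$ the manifold of those of rank exactly $r$. Its dimension is $n=r(p+q-r)$.

"Almost every" refers to the Riemannian volume on $\mathcal M$ or $\mathcal M\times\mathcal M$. Since $\mathcal M$ is a semi-algebraic cone, its intersection with the ball of radius $\rho$ around $0$ has volume $c\rho^n$ with $c<\infty$.

For $X\in\mathcal M$, let $U_X$ and $V_X$ be orthonormal bases of the column and row space. Completing these bases splits any matrix $E$ into four blocks, with $E_{11}=U_X^\top EV_X$. The tangent space is $T_X=\{E: E_{22}=0\}$, and $\Pi_X$ is the orthogonal projection onto it.

The set $P(Y)$ consists of the truncated singular value decompositions of $Y$. On the open set $\Omega=\{Y:\sigma_r(Y)>\sigma_{r+1}(Y)\}$, the map $P$ is single-valued and real analytic, with values in $\mathcal M$. Define
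$$\Delta(Y)=\prod_{i\le r<j\le m}\Big(1-\frac{\sigma_j(Y)^2}{\sigma_i(Y)^2}\Big),\qquad \gamma(X,W)=|\det U_X^\top U_W|^{q-r}\,|\det V_X^\top V_W|^{p-r},$$
where $X,W\in\mathcal M$, and set $\Delta(Y)=1$ if $\operatorname{rank}Y<r$. Then $0\le\Delta\le1$, and $\Delta(Y)=1$ exactly for $Y\in\mathcal R$.

The first part of the next lemma is known [7].

**Lemma 1.** *Let $Y=\sum_i\sigma_iu_iv_i^\top\in\Omega$ be a singular value decomposition and $X=P(Y)$.*

*(i) We have $DP(Y)=(I+K_Y)^{-1}\Pi_X$. Here $K_Y$ is the symmetric operator on $T_X$ with eigenvalues $\mp\sigma_j/\sigma_i$ on the vectors $u_iv_j^\top\pm u_jv_i^\top$, $i\le r<j\le m$, and zero on their orthogonal complement. In particular, $I+K_Y\succ0$ and $\det(I+K_Y)=\Delta(Y)$.*

*(ii) For $W\in\mathcal M$, the map $\Pi_X:T_W\to T_X$ has absolute determinant $\gamma(X,W)$.*

*Proof.* (i) Near $X$, the manifold is the graph $W_{22}=W_{21}W_{11}^{-1}W_{12}$. In the coordinate $E=\Pi_X(W-X)$, this gives
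$$\langle X-Y,W-X\rangle=-\sum_{i\le r<j\le m}\frac{\sigma_j}{\sigma_i}(u_j^\top Ev_i)(u_i^\top Ev_j)+O(|E|^3)=\tfrac12\langle K_YE,E\rangle+O(|E|^3).\tag{4}$$
Hence $W\mapsto\frac12|W-Y|^2$ has Hessian $I+K_Y$ on $\mathcal M$ at $X$. Differentiating its optimality condition with respect to $Y$ yields the formula.

(ii) The two diagonal blocks of an orthogonal matrix have the same absolute determinant. We may therefore replace tangent spaces by normal spaces. The projection between the normal spaces is the tensor product of $(U_X^\perp)^\top U_W^\perp$ and $(V_X^\perp)^\top V_W^\perp$, which have sizes $p-r$ and $q-r$. Applying the same fact to these two factors gives $\gamma(X,W)$. ∎

## 3 Abstract Volume Estimate for Two-step Methods

We consider the abstract method
$$X^{k+1}\in P(Y^k),\qquad Y^k=F_k(X^k)-\beta_kX^{k-1},\tag{5}$$
where $\beta_k>0$ and $F_k:\mathcal R\to\mathbb R^{p\times q}$ are arbitrary Borel maps. No regularity of $F_k$ is needed, because we only differentiate with respect to the older iterate.

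### 3.1 A Single Step

**Lemma 2.** *Let $C\in\mathbb R^{p\times q}$, $\beta>0$, and $\psi(W)=P(C-\beta W)$. The open set*
$$\mathcal O=\{W\in\mathcal M:\ C-\beta W\in\Omega,\ \gamma(\psi(W),W)>0\}$$
*has full measure in $\mathcal M$. On $\mathcal O$, the map $\psi$ is injective and has Jacobian $\beta^n\gamma(\psi(W),W)/\Delta(C-\beta W)$.*

*Proof.* The Jacobian follows from Lemma 1. Let $W\in\mathcal O$ and $X=\psi(W)$. Since $\Pi_X(C-\beta W-X)=0$, the point $X$ determines the blocks $W_{11},W_{12},W_{21}$ in the bases of $X$. The block $W_{11}$ is invertible because $\gamma(X,W)>0$. As $W$ has rank $r$, we get $W_{22}=W_{21}W_{11}^{-1}W_{12}$. This proves injectivity.

It remains to show that, for almost every $W$, we have $C-\beta W\in\Omega$ and $\det U_W^\top U_{\psi(W)}\neq0$. The statement for row spaces then follows by transposition. The manifold $\mathcal M$ is a smooth bundle over the Grassmannian of column spaces. By Fubini's theorem we may fix the column space of $W$, and after a rotation it is spanned by the first $r$ coordinate vectors. Then
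$$Y=C-\beta W=\begin{pmatrix}Z\\ C_2\end{pmatrix},$$
where $C_2$ is fixed and $Z$ ranges over an open subset of $\mathbb R^{r\times q}$. We show that, for almost every $Z$, (a) $Y\in\Omega$, and (b) the first $r$ rows of $P(Y)$ are linearly independent.

(a) The function $Z\mapsto\max_{X\in\mathcal R}\{\langle Y,X\rangle-\frac12|X|^2\}$ is finite and convex. The upper block of each $X\in P(Y)$ is a subgradient. Almost every $Z$ is a point of differentiability, has rank $r$, and has maximal rank on each eigenspace of $C_2^\top C_2$. Take such a $Z$ and suppose that $\sigma:=\sigma_r(Y)=\sigma_{r+1}(Y)$. Note that $\sigma>0$.

Two elements of $P(Y)$ differ by $\sigma(u_rv_r^\top-u_{r+1}v_{r+1}^\top)$. By differentiability, the upper block of this difference vanishes. Multiplying by $v_r$ shows that the upper block of $\sigma u_r=Yv_r$ vanishes, that is, $Zv_r=0$. Since $Y^\top Y=Z^\top Z+C_2^\top C_2$, the vector $v_r$ lies in the eigenspace $\mathcal E$ of $C_2^\top C_2$ for $\sigma^2$. Thus $Z$ is not injective on $\mathcal E$, so it maps $\mathcal E$ onto $\mathbb R^r$. It is therefore injective on an $r$-dimensional subspace of $\mathcal E$. For non-zero $v$ in this subspace,
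$$|Yv|^2=|Zv|^2+\sigma^2|v|^2>\sigma^2|v|^2.$$
The min-max principle gives $\sigma_r(Y)>\sigma$, a contradiction.

(b) Let $\Theta(Z)$ be the upper block of $X=P(Y)$. It is analytic on the open set where $Y\in\Omega$. If its rank were less than $r$ on a set of positive measure, its rank would be constant and less than $r$ on some open set. At a point of that set, choose $a\ne0$ with $a^\top\Theta(Z)=0$, and $v\neq0$ in the $r$-dimensional row space of $X$ with $\Theta(Z)v=0$. Constancy of the rank implies $a^\top D\Theta(Z)[\dot Z]\,v=0$ for all $\dot Z$.

Take $\dot Z=av^\top$ and $E=\binom{av^\top}{0}$. Then $E\in T_X$, since $v$ is in the row space of $X$. Lemma 1 gives the contradiction
$$0=\langle E,DP(Y)E\rangle=\langle E,(I+K_Y)^{-1}E\rangle>0.\qquad∎$$

### 3.2 Global Results

**Theorem 3 (volume estimate).** *For almost every $(X^0,X^{-1})\in\mathcal M\times\mathcal M$, the sequence (5) is uniquely determined, stays in $\mathcal M$, and the numbers*
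$$J_k=\frac{\beta_k^n\,\gamma(X^{k+1},X^{k-1})}{\Delta(Y^k)}$$
*are finite and positive. Moreover, there is $c<\infty$, depending on the initial pair, such that*
$$J_0J_1\cdots J_{k-1}\le c\,k^2\,(1+|X^k|+|X^{k-1}|)^{2n+1}\qquad\text{for all }k\ge1.\tag{6}$$

*Proof.* By Lemma 2, the map $\Phi_k(X,W)=(P(F_k(X)-\beta_kW),X)$ is single-valued, with $0<J_k(X,W)<\infty$, on a Borel set of full measure. Let $\varphi\ge0$ be a Borel function on $\mathcal M\times\mathcal M$. For fixed $X$, change variables in $W$ using injectivity, and then integrate over $X$. This gives
$$\int(\varphi\circ\Phi_k)\,J_k\le\int\varphi.\tag{7}$$
In particular, preimages of null sets under $\Phi_k$ are null. By induction, almost every sequence $z^k=(X^k,X^{k-1})$ avoids the exceptional set at every step.

Repeated use of (7) gives $\int\varphi(z^k)J_0\cdots J_{k-1}\,dz^0\le\int\varphi$. The function $\varphi(X,W)=(1+|X|+|W|)^{-2n-1}$ is integrable. Hence $\sum_{k\ge1}k^{-2}\varphi(z^k)J_0\cdots J_{k-1}$ is integrable in $z^0$, and thus finite almost everywhere. This implies (6). ∎

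We now specialize to
$$Y^k=X^k-\alpha G(X^k)+\beta_k(X^k-X^{k-1}),\tag{8}$$
where $\alpha>0$ and $G$ is a Borel map.

**Theorem 4 (selection of limit points).** *Let $\beta_k\in(0,1]$ and $\beta_k\to\beta\in(0,1]$. For almost every initial pair, the following holds. If $(X^k)$ is bounded and $X^{k+1}-X^k\to0$, then $(X^k,G(X^k))$ has a cluster point $(\bar X,\bar G)$ with*
$$\bar X\in P(\bar X-\alpha\bar G),\qquad\Delta(\bar X-\alpha\bar G)\ge\beta^n,\tag{9}$$
*and consequently*
$$\alpha|\bar G|\le\sigma_r(\bar X)\sqrt{n\log(1/\beta)}.\tag{10}$$
*In particular, if $G=\nabla f$ is continuous and $X^k\to\bar X$, then $\nabla f(\bar X)=0$ or (3) holds.*

*Proof.* Take an initial pair as in Theorem 3. Since $\|Y^k\|=\|X^{k+1}\|$, the sequences $(Y^k)$ and $(G(X^k))$ are bounded. Every cluster point of $(Y^k)$ has the form $\bar Y=\bar X-\alpha\bar G$ for a cluster point $(\bar X,\bar G)$. The graph of $P$ is closed, so $\bar X\in P(\bar Y)$.

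Suppose that $\Delta(\bar Y)<\beta^n$ for every such $\bar Y$. These points form a compact set of matrices of rank greater than $r$, near which $\Delta$ is continuous. Hence $\limsup\Delta(Y^k)<\beta^n$ and $\liminf\sigma_r(X^k)>0$. The iterates therefore lie in a compact subset of $\mathcal M$, and $\gamma(X^{k+1},X^{k-1})\to1$. Thus $\liminf J_k>1$, which contradicts (6). This proves (9).

If $\bar G\ne0$, then $\bar X\in\mathcal M$. The first $r$ singular values of $\bar Y$ are those of $\bar X$, and the remaining non-zero ones are those of $\alpha\bar G$. So (9) is (3). Finally, $1-t\le e^{-t}$ gives $\Delta(\bar Y)\le\exp(-\alpha^2|\bar G|^2/\sigma_r(\bar X)^2)$, which yields (10). ∎

**Remark.** For an affine constraint of dimension $n$, the Jacobian would be $\beta^n$ everywhere. Here the trace of $K_Y$ vanishes, so a non-zero residual can only increase the Jacobian at a fixed point. Inequality (3) is informative for moderate $\beta$ as well. For the dimensions $p=100$, $q=110$, $r=4$ used in [16] and $\beta=0.75$, the geometric mean of the 384 factors of $\Delta$ must exceed $0.53$.

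## 4 Local Attraction for iPiano

Let $f$ be smooth. We call $\bar X\in\mathcal M$ *attracting* if, for each neighborhood of $\bar X$, all sequences (1) with $X^0,X^{-1}\in\mathcal M$ sufficiently close to $\bar X$ remain in that neighborhood and converge to a point with the same value of $f$. We call $\bar X$ *avoided* if the initial pairs from which (1) converges to $\bar X$ form a null set.

Suppose that $\bar Y=\bar X-\alpha\nabla f(\bar X)\in\Omega$ and $P(\bar Y)=\bar X$. We then call $\bar X$ a *smooth fixed point*, and put
$$K=K_{\bar Y},\qquad H=\alpha\,\Pi_{\bar X}\nabla^2f(\bar X)|_{T_{\bar X}}.$$
We have $\|K\|=\alpha\|\nabla f(\bar X)\|/\sigma_r(\bar X)$. By (4), $H+K$ is the Hessian of $\alpha f|_{\mathcal M}$. For constant $\beta$, Lemma 1 gives the linearization (cf. [15])
$$(I+K)E^{k+1}=((1+\beta)I-H)E^k-\beta E^{k-1}.\tag{11}$$
Its eigenvalues are the roots of
$$\det\big(z^2(I+K)-z((1+\beta)I-H)+\beta I\big)=0.\tag{12}$$

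### 4.1 Minimizers that Remain Attracting

**Proposition 5.** *Let $\bar X$ be a smooth fixed point and $\beta_k\equiv\beta\in[0,1)$.*

*(i) If $H+K\succ0$, $\|K\|<1-\beta$, and $H\preceq(1+3\beta)I$, then $\bar X$ is attracting. The last two conditions follow from the first if $\nabla f$ is $L$-Lipschitz and $\alpha L\le1-\beta$.*

*(ii) If $\beta>0$ and (12) has a root with $|z|>1$, then $\bar X$ is avoided.*

*Proof.* (i) Let $z$ be a root and $v$ a complex unit vector in the kernel. Then $(1+t)z^2-(1+\beta-h)z+\beta=0$ with the real numbers $t=v^*Kv$ and $h=v^*Hv$. The hypotheses give
$$\beta<1+t,\qquad t+h>0,\qquad 2+2\beta+t-h>0.$$
These are the Schur–Cohn conditions for this quadratic, so $|z|<1$. If $\alpha L\le1-\beta$, then $K\succ-H\succeq-(1-\beta)I$, and the spectrum of $K$ is symmetric about zero.

(ii) The update is a local diffeomorphism at $(\bar X,\bar X)$. By the center-stable manifold theorem [11, Theorem III.7], the pairs whose forward orbits stay in a small neighborhood lie in a $C^1$ submanifold of positive codimension. By (7), all iterated preimages of this submanifold are null. ∎

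Thus, in the range $\alpha L<1-2\beta$, all smooth fixed points that are non-degenerate local minimizers attract, in agreement with [16].

Next let $f(X)=\frac12|\mathcal AX-B|^2$ with $\mathcal A$ linear. A solution $X^*\in\mathcal M$ of $\mathcal AX=B$ is *regular* if the differential of $\mathcal A|_{\mathcal M}$ has constant rank near $X^*$. It need not be isolated. By analyticity, for any $\mathcal A$, almost every $X^*\in\mathcal M$ is a regular solution for $B=\mathcal AX^*$.

**Theorem 6 (attraction of solutions).** *Let $(\beta_k)$ be non-decreasing in $(0,1)$ with limit $\beta$, and suppose that $\sum_k(\beta_0\cdots\beta_k)^{1/2}<\infty$. Then every regular solution $X^*$ with $H\prec2(1+\beta)I$ is attracting, and the sequences starting near it have finite length.*

The hypothesis on $(\beta_k)$ holds for every constant $\beta\in(0,1)$ and for $\beta_k=(k+1)/(k+4)$.

*Proof.* Near $X^*$, the solutions form a submanifold $\mathcal Z\subset\mathcal M$ with tangent spaces $T_X\cap\ker\mathcal A$. Choose coordinates $\chi(s,t)$ on $\mathcal M$ such that $\chi(0,0)=X^*$, the map $\chi(0,\cdot)$ parametrizes $\mathcal Z$, and $\partial_s\chi(0,t)$ is an isometry onto the normal space of $\mathcal Z$ in $\mathcal M$. Write $X^k=\chi(s_k,t_k)$ and $w_k=(s_k,s_{k-1},t_k-t_{k-1})$.

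The vector $w_{k+1}$ is a smooth function of $(w_k,t_k,\beta_k)$ that vanishes for $w_k=0$. Since $K=0$ on $\mathcal Z$, equation (11) gives
$$w_{k+1}=\Lambda(t_k,\beta_k)w_k+O(|w_k|^2),\qquad \Lambda(t,b)(s,s',v)=(Ss-bs',\,s,\,bv).$$
Here $S=(1+b)I-H_t$, where $H_t$ is symmetric, depends smoothly on $t$, and satisfies $0\prec H_0\prec2(1+\beta)I$.

If $\beta<1$, the matrix $\Lambda(0,\beta)$ has spectral radius less than one. In a suitable norm, $w_k$ therefore contracts by a fixed factor for $k\ge k_0$, as long as $(w_k,t_k)$ is small.

If $\beta=1$, consider the quadratic form
$$Q_{t,b}(s,s',v)=|s|^2-\langle Ss,s'\rangle+b|s'|^2+|v|^2.$$
It is uniformly positive definite for $(t,b)$ near $(0,1)$, because $\|S\|<2$ at that point. Substitution gives $Q_{t,b}(\Lambda(t,b)w)\le b\,Q_{t,b}(w)$. Put $\omega_k=Q_{t_k,\beta_k}(w_k)^{1/2}$. Since $|t_{k+1}-t_k|=O(\omega_k)$, we obtain
$$\omega_{k+1}\le\sqrt{\beta_k}\,\omega_k\exp\big(c\,\omega_k+c(\beta_{k+1}-\beta_k)\big)$$
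for $k\ge k_0$ and small $(w_k,t_k)$. As long as $c\sum_{k_0\le j<k}\omega_j\le1$, this implies $\omega_k\le e^{1+c}(\beta_{k_0}\cdots\beta_{k-1})^{1/2}\omega_{k_0}$.

In both cases, induction shows that $\sum_{k\ge k_0}|w_k|=O(|w_{k_0}|)$ and that $(w_k,t_k)$ stays small, provided it is small enough at time $k_0$. Continuity of the first $k_0$ steps ensures this. Hence $s_k\to0$, $(t_k)$ converges, and the length is finite. ∎

### 4.2 Sharpness of the Selection Rule

Inequality (3) does not involve the Hessian of $f$. The next result shows that, apart from the case of equality, no stronger condition of this kind holds.

**Theorem 7 (sharpness).** *Let $\bar X\in\mathcal M$, let $\bar G\neq0$ be orthogonal to $T_{\bar X}$, and let $\alpha>0$ and $\beta\in(0,1)$ satisfy*
$$\alpha\|\bar G\|<\sigma_r(\bar X),\qquad \Delta:=\Delta(\bar X-\alpha\bar G)>\beta^n.$$
*Then there are $X^*\in\mathcal M$ and a linear map $\mathcal A$ such that $f=\frac12|\mathcal A(\cdot-X^*)|^2$ has the following properties. We have $\nabla f(\bar X)=\bar G$, the point $\bar X$ is a strict local minimizer on $\mathcal R$ with $f(\bar X)>0$, and it is attracting for $\beta_k\equiv\beta$. All roots of (12) have modulus $(\beta^n/\Delta)^{1/(2n)}$.*

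*Proof.* We first construct $H$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $D=I+K$. By Lemma 1, the eigenvalues $d_j$ can be ordered so that $d_{2l-1}+d_{2l}=2$ for $l\le r(m-r)$ and the others equal one. Let $\Gamma e_{j-1}=e_j$ be the cyclic shift, with indices modulo $n$, and put
$$S=\sqrt\beta\,(D^{1/2}\Gamma+\Gamma^\top D^{1/2}),\qquad H=(1+\beta)I-S.$$
We have $\langle Sx,x\rangle=2\sqrt\beta\sum_j\sqrt{d_j}\,x_{j-1}x_j$. For each pair of eigenvalues,
$$2\sqrt{d_{2l-1}}\,x_{2l-2}x_{2l-1}+2\sqrt{d_{2l}}\,x_{2l-1}x_{2l}\le x_{2l-2}^2+2x_{2l-1}^2+x_{2l}^2.$$
For the other terms we use $2x_{j-1}x_j\le x_{j-1}^2+x_j^2$. Summing gives $S\preceq2\sqrt\beta\,I$, so $H\succeq(1-\sqrt\beta)^2I\succ0$.

The matrix in (12) factors as
$$z^2D-zS+\beta I=(zD^{1/2}-\sqrt\beta\,\Gamma^\top)(zD^{1/2}-\sqrt\beta\,\Gamma).$$
Its determinant is $(z^n\sqrt\Delta-\beta^{n/2})^2$. The roots therefore have the stated modulus, which is less than one. At $z=1$, the factorization writes $H+K$ as $F^\top F$ with $F$ invertible. Hence $H+K\succ0$.

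Now choose $X^*\in\mathcal M$ with $\langle\bar G,X^*\rangle<0$. This is possible because $\mathcal M=-\mathcal M$ spans $\mathbb R^{p\times q}$. Then $\langle\bar G,\bar X-X^*\rangle>0$, so $\bar X-X^*\notin T_{\bar X}$. Let $\pi$ be a linear projection onto $T_{\bar X}$ with $\pi(\bar X-X^*)=0$, and define
$$f(X)=\frac1{2\alpha}\big|H^{1/2}\pi(X-X^*)\big|^2+\frac{\langle\bar G,X-X^*\rangle^2}{2\langle\bar G,\bar X-X^*\rangle}.$$
This function has the required form, with $f(\bar X)>0$ and $\nabla f(\bar X)=\bar G$. The compression of $\alpha\nabla^2f$ to $T_{\bar X}$ is $H$. ∎

**Remark.** For $r=1$ and $\bar G$ of rank one, $\Delta=1-\|K\|^2$ in every dimension. The dependence on $n$ in (3) and (10) is therefore unavoidable.

## 5 Inertial Alternating Projections and Matrix Sensing

### 5.1 Absence of Spurious Limits

**Corollary 8 (inertial alternating projections).** *Let $\mathcal S$ be any non-empty closed set, let $\operatorname{proj}_{\mathcal S}$ be a Borel selection of the projection, and let $\beta_k\in(0,1]$ converge to $\beta>0$. For almost every initial pair, if (2) converges to $\bar X$, then*
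$$\operatorname{dist}(\bar X,\mathcal S)\le\sigma_r(\bar X)\sqrt{n\log(1/\beta)}.$$
*In particular, for $\beta_k=(k+1)/(k+4)$, the initial pairs from which (2) converges to a point outside $\mathcal S\cap\mathcal R$ form a null set. If $\mathcal S$ is affine, every regular solution is attracting for the same parameters.*

*Proof.* Apply Theorem 4 with $\alpha=1$ and $G(X)=X-\operatorname{proj}_{\mathcal S}(X)$, noting that $|G(X)|=\operatorname{dist}(X,\mathcal S)$ is continuous. For affine $\mathcal S$ we have $H\preceq I$, and Theorem 6 applies. ∎

**Corollary 9 (constant inertia).** *Let $f=\frac12|\mathcal A(\cdot-X^*)|^2$ with $X^*\in\mathcal R$, let $\alpha>0$, and let $\beta_k\equiv\beta\in(0,1)$. In each of the following cases, the initial pairs from which (1) converges to a point with $f>0$ form a null set.*

*(i) $\ker\mathcal A\cap\mathcal R=\{0\}$ and $\beta$ is sufficiently close to one.*

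*(ii) For some $\mu>0$, we have $|\mathcal AE|^2\ge\mu|E|^2$ whenever $\operatorname{rank}E\le2r$, and $\beta^n>1-4\alpha^2\mu^2$.*

*Proof.* Let $\bar X$ be a limit with $f(\bar X)>0$. Then $\bar G=\nabla f(\bar X)\neq0$ and $\bar X\in P(\bar X-\alpha\bar G)$. Hence $\bar X\in\mathcal M$ and $\bar G\perp T_{\bar X}$. We show that $\bar X$ violates the conclusion of Theorem 4.

(i) From $\langle\bar G,\bar X\rangle=0$ we get $|\mathcal A\bar X|\le|\mathcal AX^*|$. Since $\mathcal R$ is a closed cone that meets $\ker\mathcal A$ only at zero, all such $\bar X$ lie in a bounded set. By the semi-algebraic Sard theorem [2], $f|_{\mathcal M}$ has finitely many critical values. Moreover, $|\nabla f|^2\ge cf$ for some $c>0$. So $|\bar G|$ is bounded away from zero. Both bounds are independent of $\beta$, and (10) fails for $\beta$ close to one.

(ii) We use an estimate from [8] and recall its proof. For $t=\sigma_r(\bar X)/\|\bar G\|$, we have $\bar X\in P(\bar X-t\bar G)$. Comparison with $X^*$ gives
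$$|\bar X-X^*|^2\ge2t\langle\bar G,\bar X-X^*\rangle\ge2t\mu|\bar X-X^*|^2.$$
Thus $\|\bar G\|\ge2\mu\sigma_r(\bar X)$, and $\Delta(\bar X-\alpha\bar G)\le1-4\alpha^2\mu^2<\beta^n$. ∎

**Example (matrix sensing).** Let $X^*\in\mathcal M$, and suppose that $(1-\delta)|E|^2\le|\mathcal AE|^2\le(1+\delta)|E|^2$ for $\operatorname{rank}E\le2r$, with any $\delta<1$. Then (1) is singular value projection [9] with Heavy-ball momentum [4]. Take
$$\alpha=1,\qquad \exp\big(-4(1-\delta)^2/n\big)\le\beta<1.$$
By Theorem 6, $X^*$ is attracting. By Corollary 9, it is almost surely the only possible limit.

### 5.2 Application: A Feasibility Problem

We now give problems on which the iterates go on to find the solution. Let $p=q=3$ and $r=1$, so that $n=5$. In this subsection, $E_{ij}$ denotes a matrix unit and $X_{ij}$ an entry. For $\kappa\in[\frac12,1]$, consider the line
$$\mathcal S_\kappa=C_\kappa+\mathbb RW_\kappa,\qquad C_\kappa=\operatorname{diag}(\kappa,1,\tfrac12),\qquad W_\kappa=\operatorname{diag}(\tfrac1{4\kappa},-1,-\tfrac12).$$
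It meets $\mathcal R$ only at $X^*_\kappa=C_\kappa+W_\kappa$. Put $\bar X=E_{22}$. Since $C_\kappa-\bar X\perp W_\kappa$,
$$\operatorname{proj}_{\mathcal S_\kappa}(X)=C_\kappa+u(X)W_\kappa,\qquad u(X)=\langle X-\bar X,W_\kappa\rangle/|W_\kappa|^2.$$

Let $\kappa<1$, $f=\frac12\operatorname{dist}(\cdot,\mathcal S_\kappa)^2$, and $\alpha\in(0,1]$. Then $\bar X$ is a smooth fixed point. On $E_{22}$ we have $K=0$ and $H=\alpha(1-|W_\kappa|^{-2})$. On the other four tangent directions, $H=\alpha I$ and $K$ has eigenvalues $\pm\alpha\kappa$ and $\pm\alpha/2$. So $\bar X$ is a spurious strict local minimizer.

Two roots of (12) have product $\beta/(1-\alpha\kappa)$. By Proposition 5, $\bar X$ is attracting for $\beta<1-\alpha\kappa$ and avoided for $\beta>1-\alpha\kappa$. Letting $\kappa\to1$ shows that the bound $\alpha L\le1-\beta$ in that proposition is sharp. The heuristic parameters $\alpha=1$, $\beta=0.75$ from [16] avoid $\bar X$ for all $\kappa\in[\frac12,1)$.

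**Remark.** The order of the two sets matters. If their roles in (2) are exchanged, the iteration near $C_\kappa$ is $u_{k+1}=|W_\kappa|^{-2}u_k+\beta(u_k-u_{k-1})$. The infeasible point $C_\kappa$ then attracts for every $\beta\in[0,1)$.

**Theorem 10 (global convergence despite a spurious minimizer).** *There are constants $\beta_*,c_*>0$ such that the following holds for $0<\beta\le\beta_*$ and $1-c_*\beta^5\le\kappa<1$.*

*(i) Alternating projections converge to the infeasible point $\bar X$ from every point of the half-space $\{u\le0\}$.*

*(ii) Method (2) with $\beta_k\equiv\beta$ converges to $X^*_\kappa$ for almost every initial pair.*

*Proof.* Write $u_k=u(X^k)$. Without inertia, $u_k\le0$ implies $X^{k+1}=(1-u_k)E_{22}$ and $u_{k+1}=u_k/|W_\kappa|^2$. Since $|W_\kappa|^2\ge\frac{21}{16}$, this proves (i).

For (ii), put $\eta=1-\kappa$, $C=C_1$, $W=W_1$, and $D^k=X^k-X^{k-1}$.

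*Step 1: the limit system $\beta=\eta=0$.* Here $Y^k=\operatorname{diag}(1+\frac{u_k}4,\,1-u_k,\,\frac{1-u_k}2)$. There are four cases.

- If $u_k<0$, then $u_{k+1}=\frac{16}{21}u_k$.
- If $u_k=0$, then $X^{k+1}=vv^\top$ for a unit vector $v=(v_1,v_2,0)$, and $u_{k+1}=\frac{20}{21}v_1^2$.
- If $0<u_k<\frac83$, then $X^{k+1}=(1+\frac{u_k}4)E_{11}$ and $u_{k+1}-1=\frac1{21}(u_k-1)$.
- If $u_k\ge\frac83$, then $1<u_{k+1}\le\frac{16}{21}u_k$ for every choice of the projection.

So a sequence converges to $X_1^*$ as soon as some $u_k$ is positive. A bounded two-sided sequence that does not converge to $X_1^*$ therefore satisfies $u_{k+1}=\frac{16}{21}u_k\le0$ for all $k\in\mathbb Z$. Boundedness forces $u_k\equiv0$, and then $X^k\equiv\bar X$.

*Step 2: a dichotomy.* Let $\varepsilon>0$. We claim that, if $\beta$ and $\eta$ are small enough, every sequence either converges to $X_\kappa^*$ or satisfies $|X^k-\bar X|\le\varepsilon$ for all large $k$.

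We have
$$|X^{k+1}|=\|Y^k\|\le2+(0.9+\beta)|X^k|+\beta|X^{k-1}|,$$
so $\limsup|X^k|\le25$ for $\beta\le0.01$. In the limit system, the derivative of the update at $(X_1^*,X_1^*)$ has spectral radius $1/21$. Hence this pair has an open neighborhood, independent of small $\beta$ and $\eta$, from which all sequences converge to $X^*_\kappa$.

Suppose that the claim fails along parameters tending to zero. Shift each offending sequence to a sufficiently late time at which $|X^k-\bar X|>\varepsilon$, and extract a diagonal limit. Since the graph of $P$ is closed, the limit is a bounded two-sided sequence of the limit system. It never enters the above neighborhood and is not identically $\bar X$. This contradicts Step 1.

*Step 3: sequences that stay near $\bar X$.* Let $\beta,\eta\le\varepsilon$ and suppose that $|X^k-\bar X|\le\varepsilon$ for large $k$. All $O$-constants below are absolute, and $\varepsilon$ is a sufficiently small absolute constant. Put
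$$y_k=|Y^k-C|,\qquad R^k=Y^k-C-u_kW.$$
Then $y_k=O(\varepsilon)$ and $|R^k|\le\beta|D^k|+O(\eta)$. Let $y=\limsup y_k$ and $d=\limsup|D^k|$. We show that $y=O(\eta)$.

Write $X=X^{k+1}=\sigma ab^\top$ with unit vectors $a,b=(0,1,0)+O(\varepsilon)$. We have $\sigma=1+O(y_k)$. The singular vector equations give $a=Cb+O(y_k)$ and $b=Ca+O(y_k)$. Thus $a_3$, $b_3$ and $a-b$ are $O(y_k)$, and
$$X=vv^\top+O(y_k),\qquad v=(\sin\theta,\cos\theta,0),\quad\theta=O(\varepsilon).\tag{13}$$

Let $Q$ be the permutation matrix that exchanges the first two coordinates. The matrix $X$ is at least as close to $Y^k$ as $QXQ$ is, and $QCQ=C$. Therefore $\langle Y^k-C,X-QXQ\rangle\ge0$. Since $X-QXQ=E_{22}-E_{11}+O(\varepsilon)$ and $\langle W,E_{22}-E_{11}\rangle=-\frac54$, we obtain the upper bound $u_k\le O(|R^k|)$.

For a lower bound, use $X_{11}=X_{12}X_{21}/X_{22}$ and $X_{33}=X_{32}X_{23}/X_{22}$. By (13), $X_{11}\ge-O(\varepsilon y_k)$ and $|X_{33}|=O(\varepsilon y_k)$. Also $X_{22}\le\|Y^k\|\le1+|u_k|+|R^k|$. The definition of $u$ now gives
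$$u_{k+1}\ge-\tfrac{16}{21}\big(|u_k|+|R^k|+O(\varepsilon y_k)\big).$$
As $y_k=O(|u_k|+|R^k|)$, the two bounds imply $\limsup|u_k|=O(\limsup|R^k|)$. Hence
$$y=O(\beta d+\eta).\tag{14}$$

To estimate $d$, let $A=E_{12}-E_{21}$ and $\Xi=E_{12}+E_{21}$. The matrix $A$ commutes with $C$. Optimality of $X$ along the curve $e^{tA}Xe^{-tA}$ therefore gives $\langle Y^k-C,AX-XA\rangle=0$. Here $AX-XA=\Xi+O(\varepsilon)$, and $Y^k-C-\beta D^k$ is diagonal. It follows that
$$\beta\,|\langle D^k,\Xi\rangle|=O(\varepsilon y_k).$$
Apply (13) to $X^k$ and $X^{k-1}$, and note that $\langle vv^\top,\Xi\rangle=\sin2\theta$. This gives $|D^k|=O(|\langle D^k,\Xi\rangle|+y_{k-1}+y_{k-2})$. Thus $\beta d=O(\varepsilon y)$, and (14) yields $y=O(\eta)$.

*Step 4: volume.* For a sequence as in Step 3, both $\sigma_1(Y^k)$ and $\sigma_2(Y^k)$ are eventually $1+O(\eta)$. Hence $\Delta(Y^k)=O(\eta)$, while $\gamma(X^{k+1},X^{k-1})\ge\frac12$. If $\eta\le c_*\beta^5$ with $c_*$ small enough, then $J_k\ge2$ for large $k$. By Theorem 3, this happens only for a null set of initial pairs. By Step 2, all other sequences converge to $X_\kappa^*$. ∎

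## 6 Conclusions

Inertia does not change the fixed points of iPiano, but under a rank constraint it changes which of them can be reached from a set of positive measure. The sharp inequality (3) describes this selection. It removes infeasible limits as the inertia tends to one, while regular solutions keep attracting. For noisy data, where the desired minimizer has a non-zero gradient, $\beta$ must stay below one, and Proposition 5 gives a sufficient margin. Theorem 10 shows that the selection can result in global convergence. It remains open to characterize the problems for which it does, and to extend Theorem 4 to a start at rest.
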